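# SOLVABILITY IN FINITE TERMS OF PERTURBED GEOMETRIC PROGRAMMING FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when the extremality conditions of convex generalized geometric programming can be solved by algebraic functions, exponentials and logarithms, with the primal and dual translation parameters both left free. Consider first an indecomposable family with linear equality constraints, whose objective is a convex quadratic plus at least two nonquadratic analytic functions of one variable with positive second derivatives. Exactly three types of such families are solvable: algebraic, posynomial and dilogarithmic. If the functions are elementary and the family is of none of these types, then for almost every translation its conjugate transform cannot be expressed even through quadratures and linear differential equations. We then admit positively curved analytic functions of any number of variables, and explicit constraints in both dual problems. All families assembled from a given stock of such functions and from rational subspaces are solvable if and only if the stock belongs to one of four kinds of classes. Only the algebraic class permits explicit constraints on both sides.

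## 1. Introduction.

Geometric programming began with a formula: Zener [18] minimized in closed form a posynomial having one more term than it has variables. A duality theory for posynomials followed [5]. Peterson [11] then replaced the exponential by arbitrary functions, and made the duality symmetric by placing explicit constraints in both dual problems. He notes that the individual conjugate transforms are easy to compute in his applications, and that a problem can sometimes be solved through its extremality conditions. For which functions can those coupled conditions be solved by a formula?

For a single unknown there is a classical theory. Ritt [13] determined the elementary functions with elementary inverses, and Rosenlicht [14] and Risch [12] treated such questions by differential algebra; see also [7]. Explicit conjugate pairs are computed and tabulated in [4,10]. Different questions about closed forms are studied in [2], which concerns radicals, and in [6], which concerns rational Legendre transforms of homogeneous functions. We know of no earlier classification for coupled transcendental programs.

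We give two classifications. Theorem 4A concerns a *single* indecomposable family with linear equality constraints, a convex quadratic term, and $N\ge2$ nonquadratic analytic terms of one variable with positive second derivatives. Such a family is solvable only when exponentiating some of its linear equations makes the whole system algebraic. Longer formulas accomplish nothing further. For elementary terms, Corollary 4A1 turns this into a dichotomy for conjugate transforms in several variables.

Theorem 5A concerns *all* families assembled from a stock of positively curved analytic functions, in any number of variables, and from rational subspaces. The solvable stocks are the algebraic ones, those of posynomial kind, their duals, and those of a fourth, dilogarithmic kind. Thus, under these hypotheses, posynomial programming and its dual represent the only transcendental kinds of solvable geometric programming with explicit constraints.

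Solvability always refers to families in which both translation parameters vary, and all algebraic functions count as elementary. The sufficiency of our conditions is the familiar exponential substitution, so the content lies in their necessity. Section 3 adapts the method of Ax [1] and Rosenlicht [14,15]. The main new arguments are Lemmas 4c and 4d and the reduction in section 5. The idea of classifying stocks is modelled on Schaefer [16], and the ports of section 5 are borrowed from electrical network theory.

## 2. Geometric Programming Families and Finite Terms.

"Analytic" means real-analytic, with complex values allowed for auxiliary functions. Let $D$ be a connected open subset of Euclidean space $E_n$.

A function is *elementary* on $D$ if it ends a finite sequence of analytic functions on $D$ with the following property. Each member is algebraic over the field generated over $\mathbb C$ by the coordinates and the earlier members, or is an exponential or logarithm of an analytic function in that field.

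A *Picard–Vessiot tower* is a finite tower of fields. Each step adjoins either an algebraic element, or the entries of an invertible matrix $W$ for which every $(\partial_iW)W^{-1}$ has entries in the preceding field. A *Picard–Vessiot function* lies in such a tower of quotients of analytic functions, starting from the rational functions. This class contains the elementary functions. It also allows quadratures and, for example, Bessel and hypergeometric functions of earlier expressions.

Both properties survive restriction to those members of a family of parallel affine subspaces that meet a suitable dense open set. One need only avoid the zeros of finitely many denominators and leading coefficients.

We use three kinds of *blocks*. Each has a *characteristic*, which is an $n$-dimensional submanifold of $E_n\times E_n$.

(I) An *objective block* is an analytic function $g$ with positive definite Hessian on an open convex set. Its characteristic is $\{(x,\nabla g(x))\}$.

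(II) A *constraint block* is an inequality $g(x)\le0$, where $g$ is convex and analytic on an open convex subset of $E_n$, $n\ge2$. We assume that $\{g=0\}$ is nonempty and connected, that $\nabla g\neq0$ on it, and that the Hessian is positive definite on its tangent spaces. The characteristic is $\{(x,\lambda\nabla g(x))\mid g(x)=0,\ \lambda>0\}$.

(III) A *perspective block* is an objective term $\kappa g(x/\kappa)$, $\kappa>0$, where $g$ is the conjugate transform of a function $h$ as in (II). Its characteristic is $\{(\kappa\nabla h(y),y)\mid h(y)=0,\ \kappa>0\}$.

These correspond to the indices $0$, $I$ and $J$ of [11]. A perspective block is an explicit constraint of the dual problem. Take finitely many blocks in disjoint sets of variables, and a subspace $X$ of the product space with orthogonal complement $Y$.

**PROBLEM $A(u,v)$.** *Minimize the sum of the objective and perspective blocks minus $\langle v,x\rangle$, subject to the constraint blocks and to $x\in u+X$.*

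Here $u$ translates the primal problem and $v$ translates its dual. Let $\Gamma$ be the product of the characteristics. When all multipliers $\lambda,\kappa$ are positive, the extremality conditions of [11, section 5] read

$$(x,y)\in\Gamma,\qquad x-u\in X,\qquad y-v\in Y.$$

Near a point where $\Gamma$ is transversal to $X\times Y$, they define an analytic *branch* $(x,y)(u,v)$. The branch is *solvable in finite terms* if its components are elementary on some nonempty open set. Duality interchanges $x$ with $y$, $X$ with $Y$, and (II) with (III), so it preserves solvability.

## 3. Differentials and Exponentials.

For fields $K\subset F$ of characteristic zero, $\Omega_{F/K}$ denotes the space of Kähler differentials. It is dual to the $K$-derivations, and its dimension is the transcendence degree. Moreover, $da=0$ exactly when $a$ is algebraic over $K$. These differentials record only algebraic relations, so

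$$\eta_q=\frac{de^q}{e^q}-dq$$

need not vanish. The form $\eta_q$ is closed and is $\mathbb Q$-linear in $q$.

Let $\mathbb F$ be an algebraically closed field with commuting derivations $\partial_i$, for which $\partial_ie^q=e^q\partial_iq$. Let $K$ be an algebraically closed subfield that is stable under the $\partial_i$ and contains their common constants. The rule

$$\partial_i(a\,db)=(\partial_ia)\,db+a\,d(\partial_ib)$$

defines an action on $\Omega_{\mathbb F/K}$. A form killed by every $\partial_i$ is *horizontal*. The $\eta_q$ are horizontal. So are the entries of $W^{-1}dW$ when each $(\partial_iW)W^{-1}$ has entries in $K$. We quote two facts from [1,15].

(P1) Horizontal forms that are linearly dependent over $\mathbb F$ are linearly dependent over the constants.

(P2) If $\gamma_1,\dots,\gamma_l\in K$ are linearly independent over $\mathbb Q$ and $\sum\gamma_j\,db_j/b_j+da=0$ in $\Omega_{\mathbb F/K}$, then $a$ and all $b_j$ lie in $K$.

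Fact (P2) does not require $K$ to be stable. To apply it with arbitrary coefficients, we write them as integer combinations of $\mathbb Q$-independent ones and multiply the $b_j$ together accordingly.

Call $q_1,\dots,q_m$ *free over $K$* if, for every nontrivial integer combination $q$ of them, neither $q$ nor $e^q$ lies in $K$.

**Lemma 3a.** *(i) If $e^q\notin K$ for every nontrivial integer combination $q$, then $\eta_{q_1},\dots,\eta_{q_m}$ are independent in $\Omega_{\mathbb F/K}$.*

*(ii) Let the constant field be $\mathbb C$. Suppose that the $q_i$ are free over $K$, that a field $F$ between $K$ and $\mathbb F$ contains all $q_i,e^{q_i}$, and that the $\eta_{q_i}$ span $\Omega_{F/K}$. Then every element of $F$ lying in a Picard–Vessiot tower over $K$ inside $\mathbb F$ belongs to $K$.*

Proof. Part (i) follows from (P1) and (P2).

For (ii), call a stable algebraically closed field $K'\supset K$ *inert* if the $q_i$ are free over it. If $a\in F\setminus K$, then $da$ is a nontrivial combination of the $\eta_{q_i}$, so by (i) $a$ lies in no inert field. It therefore suffices to prove that the algebraic closure of $K'(W)$ is inert whenever $K'$ is.

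Otherwise this closure contains an element of $F\setminus K$. By (P1), some nonzero form $\beta=\sum c_i\eta_{q_i}$, with $c_i\in\mathbb C$, is then a constant combination of the entries of $W^{-1}dW$ in $\Omega_{\mathbb F/K'}$.

If the step adjoins an integral $b$, we may take $\beta=db$. Then (P2) puts some $e^q$ in $K'$, a contradiction.

If it adjoins an exponential $b$ of an integral, we may take $\beta=db/b$. Expand $1,c_1,\dots,c_m$ in $\mathbb Q$-independent numbers, the first of which is rational. By (P2) and freeness the others do not occur. Hence the $c_i$ are rational, and (P2) gives $\sum c_iq_i\in K'$, again a contradiction.

For a general step we use Picard–Vessiot theory [9, Chapter VI]. The Galois group of $K'(W)/K'$ is a connected linear algebraic group. Its Lie algebra $\mathfrak g$ spans the $K'$-derivations, and $\beta$ takes constant values on $\mathfrak g$. Since $\beta$ is closed, it vanishes on $[\mathfrak g,\mathfrak g]$. Thus $\beta=0$ in $\Omega_{\mathbb F/K''}$, where $K''$ is the fixed field of the commutator subgroup. The group of $K''/K'$ is connected and commutative, so $K''$ is generated by integrals and exponentials of integrals. Its algebraic closure is inert by the two preceding cases, and this contradicts (i). q.e.d.

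Call an analytic function $y(x)$ on an interval *exponentially algebraic* if there are analytic $q_1,\dots,q_m$, linearly independent over $\mathbb Q$ modulo constants, such that

$$\mathbb C(x,y,q_1,e^{q_1},\dots,q_m,e^{q_m})$$

has transcendence degree at most $m+1$ (compare [8]). This holds whenever $x$ and $y$ are elementary functions of a parameter with respect to which $x$ has nonzero derivative: take one $q_i$ for each transcendental step. In particular it holds for the derivative of an elementary function.

**Lemma 3b.** *Let $H$ be the algebraic closure of the displayed field. Then $dx,\eta_{q_1},\dots,\eta_{q_m}$ is a basis of $\Omega_{H/\mathbb C}$, and $H$ is stable under $d/dx$. A derivation $\delta$ of $H/\mathbb C$ with $\delta x=0$ and all $\eta_{q_i}(\delta)\in\mathbb C$ commutes with $d/dx$.*

Proof. The $\eta_{q_i}$ are independent by Lemma 3a(i). They vanish on $d/dx$, whereas $dx$ does not, so counting dimensions gives the basis. A derivation whose values on this basis lie in $H$ maps $H$ into $H$. Finally, a closed form that takes constant values on two derivations vanishes on their commutator. q.e.d.

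## 4. Completely Separable Families.

In this section we allow a quadratic coupling term, and make the following hypotheses.

(Ia) $N\ge2$. Each $\varphi_k$, $1\le k\le N$, is analytic on an open interval, and $s_k=\varphi_k''$ is positive and nonconstant. The product of the intervals is $D$.

(IIa) $X$ is a subspace of $E_N$, $Y=X^\perp$, and $M$ is a symmetric positive semidefinite matrix.

(IIIa) The subspace $\Lambda=\{(x,y)\mid x\in X,\ y+Mx\in Y\}$ is *indecomposable*: it is not a direct sum along any nontrivial partition of the $N$ planes $(x_k,y_k)$.

Hypothesis (IIIa) says that the problem does not fall apart into independent problems.

**PROBLEM $S(u,v)$.** *Minimize $\sum\varphi_k(x_k)+\frac12\langle x,Mx\rangle-\langle v,x\rangle$ over $x\in D\cap(u+X)$.*

The extremality conditions are

$$y_k=\varphi_k'(x_k),\qquad (x,y)\in(u,v-Mu)+\Lambda .$$

They define a single branch, to which we apply the terminology of section 2.

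Let $\Lambda^0$ be the $N$-dimensional space of complex linear forms $p=\sum p_k(x_k,y_k)$ vanishing on $\Lambda$. We regard these forms as functions on $D$ by setting $y_k=\varphi_k'(x_k)$. Call $p$ *additive* if each $p_k$ is an algebraic function of $s_k$, and *multiplicative* if each $e^{p_k}$ is.

**Theorem 4A.** *Under (Ia–IIIa) the following are equivalent.*

*(i) The family $S$ is solvable in finite terms.*

*(ii) $\Lambda^0$ has a basis each member of which is additive or multiplicative.*

*(iii) The family is of one of three types, where $(p_k,p_k')$ denote suitable complex linear coordinates in the $k$th plane.*

- *Algebraic: every $\varphi_k'$ is an algebraic function.*
- *Posynomial: every $p_k'$ is an algebraic function of $e^{p_k}$, and $\Lambda\otimes\mathbb C=\{p\in X_0,\ p'\in X_0^\perp\}$ for a subspace $X_0$ with a rational basis.*
- *Dilogarithmic: every $e^{p_k'}$ is an algebraic function of $e^{p_k}$, and $\Lambda\otimes\mathbb C$ is defined by rational linear equations in $(p,p')$.*

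*If every $\varphi_k'$ is exponentially algebraic, these are also equivalent to*

*(iv) For a set of $u$ that is not Lebesgue-null, the components of $x(u,\cdot)$ are Picard–Vessiot functions of $v$ on some nonempty open set.*

In (iv) the formula may depend on $u$ in any way whatever. The proof uses four lemmas.

Let the columns of $T$ be a basis of $X$, let $n=\dim X$, and put

$$\Sigma=\operatorname{diag}(s_k),\qquad G=T\bigl(T^{\mathsf T}(\Sigma+M)T\bigr)^{-1}T^{\mathsf T}.$$

For vectors $\lambda,h$ over any field containing $\mathbb C(s_1,\dots,s_N)$,

$$(\lambda,\Sigma\lambda+h)\in\Lambda\iff\lambda=-Gh. \tag{1}$$

The subspace $\Lambda$ is Lagrangian for $\sum dx_k\wedge dy_k$, and this form identifies $\Lambda\otimes\mathbb C$ with $\Lambda^0$ plane by plane.

**Lemma 4a.** *No entry of $G$ is identically zero. No nonzero member of $\Lambda\otimes\mathbb C$ or of $\Lambda^0$ is supported in one plane.*

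Proof. The $s_k$ are independent variables, $G$ is symmetric, and $\partial G_{jk}/\partial s_l=-G_{jl}G_{lk}$. Hence "$j=k$ or $G_{jk}\not\equiv0$" is an equivalence relation. By (1), $\Lambda$ splits along its classes, so there is only one class. Then also $\partial G_{jj}/\partial s_l=-G_{jl}^2\not\equiv0$ for $l\ne j$.

If a vector in (1) is supported in plane $k$, then so is $h$, and $G_{jk}h_k=0$ for $j\ne k$. Thus the vector is zero. q.e.d.

For the next three lemmas assume that the $\varphi_k'$ are exponentially algebraic and that (iv) holds. We work in an algebraic closure of the field of quotients of analytic functions on $D$.

Let $H_k$ be the field of Lemma 3b for $\varphi_k'$, and let $Q_k$ be the rational span of its functions $q_i$. Put $Q=\bigoplus Q_k$, and let $F$ be the algebraic closure of $H_1\cdots H_N$. The $H_k$ depend on different variables, so they are algebraically independent. Consequently each derivation of $F/\mathbb C$ is a sum of *components*, the $k$th of which agrees with it on $H_k$ and kills every other $H_j$.

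Take as a basis $z$ of $\Lambda^0$ the $n$ entries of $w=T^{\mathsf T}(y+Mx)$, together with $N-n$ forms $\langle\alpha,x\rangle$, $\alpha\in Y$. These are local coordinates on $D$. Therefore $dz$ and the $\eta_q$, for $q$ in a basis of $Q$, form a basis of $\Omega_{F/\mathbb C}$. Put

$$L=\{q\in Q\mid q\text{ is an affine function of }z\},\qquad F'=\overline{\mathbb C(z,\ e^q: q\in L)},$$

where the bar denotes algebraic closure.

Starting from $(Q^*,F^*)=(L,F')$, repeat the following step as long as possible. If some $q\in Q\setminus Q^*$ has $q\in F^*$ or $e^q\in F^*$, replace the pair by $Q^*+\mathbb Qq$ and $\overline{F^*(q,e^q)}$. The process ends, and all its fields are stable under $\partial/\partial z$.

**Lemma 4b.** *Every $s_k$ lies in $F^*$.*

Proof. We first show that the field $C$ of constants of $\partial/\partial w$ in $F$ lies in $F'$.

If $q=\sum q_k\in Q\cap C$, then $\sum b_kq_k'(x_k)=0$ for all $b\in X$. No coordinate vanishes on $X$, by Lemma 4a, so each $q_k'$ is constant. Hence $Q\cap C\subset L$. By Lemma 3a(i), the $\eta_q$ for a basis of a complement of $Q\cap C$ are independent in $\Omega_{F/C}$. They vanish on $\partial/\partial w$, so they stay independent when $dw$ is added. Thus $C$ has transcendence degree at most $N-n+\dim(Q\cap C)$. The forms $\langle\alpha,x\rangle$ and the exponentials of $Q\cap C$ already attain this degree. So $C\subset F'$.

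Extend a basis of $Q^*$ to a basis $(q_i)$ of $Q$, and let $F_0=\mathbf k(x,y,q_i,e^{q_i})$. Here $\mathbf k\subset\mathbb C$ is a countable field containing the coefficients of $z$ and of enough algebraic relations that $dz,\eta_{q_i}$ is a basis of $\Omega_{F_0/\mathbf k}$. Both $F_0$ and $K_0=F_0\cap F^*$ are stable under $\partial/\partial w$, and $K_0$ contains the constants of $F_0$.

Since $F_0$ is countable, for almost every $u$ whose slice $D\cap(u+X)$ is nonempty, restriction to that slice embeds $F_0$ as a differential field. Choose such a $u$ that also satisfies (iv). On an open part of the slice, $x$ is a Picard–Vessiot function of $w$.

Work on this part, and let $K=\overline{\mathbb C K_0}$. A differential field is linearly disjoint, over its own constants, from the constants of any extension [9, Chapter II]. Hence $F_0\cap K=K_0$. By the construction of $Q^*$, the $q_i$ outside $Q^*$ are therefore free over $K$. Their forms $\eta_{q_i}$ span $\Omega_{F_0K/K}$. Lemma 3a(ii) gives $x_k\in K$, so $x_k\in F^*$.

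It follows that $\partial x/\partial z$ and its inverse have entries in $F^*$. Since $\partial w_i/\partial x_k=T_{ki}s_k+\text{const}$, and no row of $T$ vanishes, $s_k\in F^*$. q.e.d.

Let $\rho=\dim L$. The forms $dz$ and $de^q/e^q$, for $q$ in a basis of $L$, make up a basis $\zeta^1,\dots,\zeta^{N+\rho}$ of $\Omega_{F'/\mathbb C}$. Each is a sum of forms coming from the separate fields $H_k$. The next lemma is the central one.

**Lemma 4c.** *Every $s_k$ lies in $F'$.*

Proof. Suppose that $s_k\notin F'$. Then $F^*\ne F'$ by Lemma 4b, so some $q\in Q\setminus L$ has $q\in F'$ or $e^q\in F'$. Let $\theta$ be $dq$ or $de^q/e^q$ accordingly, and write

$$\theta=\sum_iR_i\zeta^i,\qquad R_i\in F'. \tag{2}$$

Let $\mathcal N$ consist of the derivations of $F/\mathbb C$ that kill every $R_i$. It is an $F$-vector space closed under commutators. We shall show that it contains every $\partial_j=\partial/\partial x_j$.

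First, $\mathcal N$ contains the components $\xi_j$ of each of its members $\xi$. To see this, put

$$B(\xi,\xi')=\sum_i\xi(R_i)\,\zeta^i(\xi').$$

Let $\xi'$ be a derivation of $H_l$, extended by zero to the other $H_j$. Then $\theta(\xi')$ and the $\zeta^i(\xi')$ lie in $H_l$. Evaluating (2) on $\xi'$ and applying $\xi_j$ gives $B(\xi_j,\xi')=0$ for $j\ne l$. Hence also $B(\xi_l,\xi')=B(\xi,\xi')=0$. Such $\xi'$ span all derivations, and the $\zeta^i$ are independent, so each $\xi_j$ lies in $\mathcal N$.

The derivations of $F/F'$ are spanned by those on which all the forms $\eta$ take values in $\mathbb C$. Choose one of these, $\delta$, with $\delta s_k\ne0$. It lies in $\mathcal N$, and so do its components

$$\tau_j=\delta_j+\lambda_j\partial_j,\qquad\lambda_j=\delta x_j .$$

Here $\delta_j$ is a derivation of $H_j$ as in Lemma 3b. All the $\delta_j$ and $\partial_j$ commute. Put $h_j=\delta_jy_j\in H_j$. Then

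$$\delta y_j=s_j\lambda_j+h_j,\qquad\delta s_j=s_j'\lambda_j+h_j' .$$

Because $\delta z=0$, we have $(\lambda,\Sigma\lambda+h)\in\Lambda$. Apply to this relation a derivation $\xi$ that kills every $H_l$ with $l\neq j$. By (1),

$$\xi\lambda_i=-G_{ij}\,(\lambda_j\,\xi s_j+\xi h_j).$$

In particular,

$$\partial_k\lambda_i=-G_{ik}\,\delta s_k\ne0\quad\text{for all }i, \tag{3}$$

$$\tau_j\lambda_k=-G_{kj}\,\bigl(s_j'\lambda_j^2+2h_j'\lambda_j+\delta_jh_j\bigr). \tag{4}$$

Fix $j\ne k$. By (3), $\lambda_j$ is not in the algebraically closed field $H_j$. Since $s_j'\ne0$, the expression (4) is nonzero. Now

$$[\tau_j,\tau_k]=(\tau_j\lambda_k)\,\partial_k-(\tau_k\lambda_j)\,\partial_j$$

lies in $\mathcal N$. Taking its $k$th component gives $\partial_k\in\mathcal N$. For $i\ne k$, the identity $[\partial_k,\tau_i]=(\partial_k\lambda_i)\partial_i$ and (3) then give $\partial_i\in\mathcal N$.

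Thus the $R_i$ are constants. Evaluating (2) on $\partial/\partial z$ shows that $q$ is affine in $z$, contrary to $q\notin L$. q.e.d.

**Lemma 4d.** *Condition (ii) holds.*

Proof. Let $U\subset F^{N+\rho}$ consist of the vectors $(\zeta^i(\xi))_i$, where $\xi$ ranges over the derivations killing all $s_j$. By Lemma 4c, the annihilator of $U$ in the span of the $\zeta^i$ is the span of the $ds_j$. Hence $\dim U=\rho$.

Fix $k$. The projection $L\to\bigoplus_{j\ne k}Q_j$ is injective. Indeed, a linear form that is constant on the curve $y_j=\varphi_j'(x_j)$ is zero, and no nonzero member of $\Lambda^0$ is supported in plane $k$.

A derivation of $H_j$ killing $s_j$ can take arbitrary values on the forms $\eta$ of a basis of $Q_j$. The $\eta_q$, $q\in L$, are combinations of the $\zeta^i$. So such derivations with $j\ne k$ already produce $\rho$ independent vectors of $U$, and the entries of these vectors are killed by $\partial_k$.

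The reduced echelon basis of $U$ is unique. Its entries are therefore killed by every $\partial_k$, and lie in $\mathbb C$. Thus the span of the $ds_j$ has a basis of constant combinations of the $\zeta^i$.

Apply (P2) to these combinations over $K=\overline{\mathbb C(s_1,\dots,s_N)}$. It shows that the span of the $ds_j$ is spanned by differentials of elements $P\in K$ of the form $p$ or $e^p$, with $p\in\Lambda^0$. In the second case $p$ differs by a constant from a member of $L$.

Choose $N$ such elements with independent differentials. The $s_j$ are algebraic over them, so they are functionally independent, and their forms $p$ are a basis of $\Lambda^0$. Every derivation of $H_k$ that kills $s_k$ kills $P$, and hence kills $p_k$ or $e^{p_k}$ respectively. So each $p$ is additive or multiplicative. q.e.d.

**Proof of Theorem 4A.** The lemmas prove that (iv) implies (ii).

Suppose (i). Restrict the branch to a generic line along which every $x_k$ has nonzero derivative. This shows that the $\varphi_k'$ are exponentially algebraic on smaller intervals. Condition (iv) holds on these intervals. Hence (ii) holds there, and by analyticity on the original ones.

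Now suppose (ii). Let $V_k$ be the space of complex linear forms on plane $k$. Its additive forms make up a complex subspace $V_k^a$, and its multiplicative forms a rational subspace $V_k^m$. We claim that

$$V_k=V_k^a\oplus(\mathbb C\otimes_{\mathbb Q}V_k^m). \tag{5}$$

The summands span, because $\Lambda^0$ projects onto $V_k$ by Lemma 4a. Suppose that $a+\sum c_ib_i=0$, with $a\in V_k^a$ and with $b_i\in V_k^m$ independent over $\mathbb Q$. The differentials of $\overline{\mathbb C(s_k)}$ form a one-dimensional space, so $da+\sum c_i\,de^{b_i}/e^{b_i}=0$ there. By (P2) all $c_i$ vanish. This proves (5).

Let $P_1,\dots,P_N$ be the additive members of the basis in (ii) and the exponentials of the others. They are functionally independent and algebraic over $\mathbb C(s_1,\dots,s_N)$. So the $s_k$ are algebraic over $\mathbb C(P_1,\dots,P_N)$. On the branch, each $P_i$ is a linear form in $(u,v)$ or the exponential of one. By (5), $x_k$ and $y_k$ are linear combinations of algebraic functions of the $P_i$ and logarithms of such functions. This proves (i) and (iv).

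To obtain (iii), let $\pi$ project onto $\bigoplus V_k^a$ along the second summands in (5). It preserves $\Lambda^0$. Since $\Lambda^0$ is Lagrangian, the symplectic adjoint $\pi^*$ preserves it too. On the plane $V_k$, the map $\pi+\pi^*$ is multiplication by the trace of $\pi$, which is $\dim V_k^a$. By (IIIa) this dimension is the same for all $k$.

The values $2$, $1$ and $0$ give the three types. For the value $1$, choose $p_k\in V_k^m$ and $p_k'\in V_k^a$ with $dp_k\wedge dp_k'=dx_k\wedge dy_k$. Then $\Lambda\otimes\mathbb C$ is the product of a rational subspace in $p$ and a subspace in $p'$. These are orthogonal complements because $\Lambda$ is Lagrangian.

Conversely, in each type $s_k$ is a nonconstant algebraic function of $x_k$ or of $e^{p_k}$, being a fractional linear function of $dp_k'/dp_k$. So (iii) implies (ii). q.e.d.

**Corollary 4A1.** *Let the $\varphi_k$ be elementary and satisfy (Ia). Let $T$ be an $N\times n$ matrix of rank $n$, let $M_0$ be symmetric positive semidefinite, and suppose that $\Lambda=\{(Tt,y)\mid T^{\mathsf T}y+M_0t=0\}$ is indecomposable. Put*

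$$f_u(t)=\sum_k\varphi_k\bigl((Tt)_k+u_k\bigr)+\tfrac12\langle t,M_0t\rangle .$$

*If (iii) holds, then for every $u$ the conjugate transform of $f_u$ is locally elementary on the range of $\nabla f_u$. If (iii) fails, then for almost every $u$ it is not a Picard–Vessiot function on any nonempty open part of that range.*

Proof. Choose $M$ with $T^{\mathsf T}MT=M_0$. The gradient of the conjugate transform is the optimal $t$, so the second assertion follows from Theorem 4A.

For the first, use the formula obtained in the proof of the theorem. An analytic algebraic function remains algebraic under analytic substitution, so the formula restricts to every $u$. Now insert the optimal $t$ into $\langle w,t\rangle-f_u(t)$. q.e.d.

Here are three consequences of (ii) and (5), all under (Ia–IIIa).

- Let each $\varphi_k$ be one of $e^x$, $\cosh x$ and $\log(1+e^x)$. Then $V_k^a=\mathbb Cy_k$ and $V_k^m=\mathbb Qx_k$. The family is solvable exactly when $X$ has a rational basis and the quadratic term vanishes on $X$.
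- If some $\varphi_k$ is $x^p$ with irrational $p>1$, the family is never solvable. A nonzero form on that plane and its derivative with respect to $s_k$ are both $x_k$ times a nonzero rational function of $s_k$. Since $x_k$ is transcendental over $\mathbb C(s_k)$, both summands in (5) would vanish.
- If every $\varphi_k'$ is $\log(1+e^x)$, and $X$ and $M$ are rational, the family is solvable. Its terms are dilogarithms, and its extremality conditions resemble Nahm's equations [17].

## 5. Several Variables and Explicit Constraints.

We return to Problem $A(u,v)$. A *stock* is any set of blocks of the kinds (I–III). It is *solvable* if every branch of every family assembled from finitely many of its members, with repetitions allowed and with a rational subspace $X$, is solvable in finite terms.

A *scale* is either the identity or a function $t\mapsto e^{ct}$, with $c\ne0$ real or purely imaginary. Two scales are *commensurable* if both are the identity, or if both are exponentials whose constants have a rational ratio. A block in $n$ variables is of *class* $(\chi,\chi')$ if the $2n$ functions $\chi(x_i),\chi'(y_i)$ generate a field of transcendence degree $n$ on its characteristic. By analyticity this can be checked on any open part of the characteristic.

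**Theorem 5A.** *A stock of blocks of the kinds (I–III) is solvable if and only if all its members are of one common class $(\chi,\chi')$. The possibilities are as follows.*

| Class | $\chi$ | $\chi'$ | Blocks that can occur |
|---|---|---|---|
| algebraic | identity | identity | objective, constraint, perspective |
| posynomial | exponential | identity | objective, constraint |
| entropic | identity | exponential | objective, perspective |
| dilogarithmic | exponential | exponential | objective |

For example, ellipsoidal constraints are algebraic, the constraint $\sum e^{x_i}\le1$ is posynomial, and its dual block is entropic. The second and third rows both give the posynomial type of Theorem 4A.

The proof reduces everything to one test family with six terms. Fix a scale $\chi$ and a rational vector $b\ne0$. Call $f$ *algebraic along $b$* if $r\mapsto f(x+rb)$ is algebraic over $\mathbb C(\chi(r))$ for every $x$.

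**Lemma 5a.** *Let $f$ be analytic on an open convex set.*

*(i) To show that $f$ is algebraic along $b$, it suffices to test the points $x$ of a nonempty open set. The partial derivatives of $f$ are then also algebraic along $b$.*

*(ii) If $f$ is algebraic along every vector of a rational basis, then it is algebraic over $\mathbb C(\chi(x_1),\dots,\chi(x_n))$.*

Proof. Choose a rational $a$ with $\langle a,b\rangle=1$. A relation of degree at most $d$ in each variable holds on a line exactly when the Wronskian along $b$ of the functions $\chi(\langle a,x\rangle)^if^j$, $0\le i,j\le d$, vanishes there. By Baire's theorem one such Wronskian vanishes on an open set, and hence identically.

Thus $f$ is algebraic over the field generated by $\chi(\langle a,x\rangle)$ and the quotients of analytic functions that are constant along $b$. This field is stable under partial differentiation, which gives (i).

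The Wronskian identities persist for complex $x$. So (ii) is the theorem that a holomorphic function algebraic in each variable separately is algebraic [3, Chapter IX], applied in the coordinates $\chi(\langle a_i,x\rangle)$ of the dual basis. q.e.d.

**Lemma 5b.** *Place six functions satisfying (Ia) on the oriented edges of the complete graph with four vertices. Let $X$ be its space of potential differences, and let $M=0$. If $S$ is solvable in finite terms, there are scales $\chi,\chi'$ such that $\chi(x_k)$ and $\chi'(y_k)$ are algebraic functions of $s_k$ for every $k$. Any one of the six functions determines both scales up to commensurability.*

Proof. The space $Y$ consists of the circulations, and (IIIa) holds. Call a subspace of $\bigoplus V_k$ *split* if it is spanned by additive and multiplicative forms. By (5), intersections of split subspaces are split. By Theorem 4A, $\Lambda^0$ is split.

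A triangle supports one circulation up to a factor, and no nonzero potential difference. So the members of $\Lambda^0$ supported on a triangle form the line spanned by $\sum\pm x_k$, and this line is split. Either its three forms $x_k$ are additive, or the forms $cx_k$ are multiplicative for a common $c\ne0$.

By (5), each edge determines which case occurs, and determines $c$ up to a rational factor. Overlapping triangles therefore give a common $\chi$. Complex conjugation shows that $\bar c/c$ is rational, so $c$ is real or purely imaginary. The three edges at a vertex give $\chi'$ in the same way. q.e.d.

We next extract functions of one variable from a stock. Take an open part of a product of its characteristics, a rational subspace $Z$, and rational vectors $a,b$ with $b\in Z$ and $\langle a,b\rangle=1$. Put

$$r=\langle a,x\rangle,\qquad t=\langle b,y\rangle,\qquad \mu=\bigl(x\bmod Z,\ \ y\bmod (Z^\perp+\mathbb Ra)\bigr).$$

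These data form a *port* if $(r,\mu)$ is a coordinate system mapping the open part onto a box, and $t=\psi(r,\mu)$ with $\partial\psi/\partial r>0$. The port is *curved* if $\partial^2\psi/\partial r^2\not\equiv0$.

**Lemma 5c.** *For a solvable stock there are scales $\chi,\chi'$ such that, in every port and for every $\mu$, the function $\chi'(\psi(r,\mu))$ is algebraic over $\mathbb C(\chi(r))$.*

Proof. If no port is curved, take both scales to be the identity. Otherwise fix a curved port $P_0$, with function $\psi_0$.

Given six curved ports, assemble them with the rational subspace

$$\{(x^1,\dots,x^6)\mid x^k\in Z_k,\ (r_1,\dots,r_6)\in X\},$$

where $X$ is as in Lemma 5b. Its orthogonal complement is given by $y^k\in Z_k^\perp+\mathbb Ra_k$ and $(t_1,\dots,t_6)\in Y$.

The parameters of this family prescribe exactly $\mu_1,\dots,\mu_6$, the class of $(r_k)$ modulo $X$, and the class of $(t_k)$ modulo $Y$. Transversality holds because each $\partial\psi_k/\partial r>0$. With the $\mu_k$ fixed, this is the family of Lemma 5b with $\varphi_k'=\psi_k(\cdot,\mu_k)$. By restriction, that lemma applies for all $(\mu_k)$ in some product of nonempty open sets.

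First use six copies of $P_0$. Varying $\mu_1$ alone cannot change the scales, since the other edges determine them. So one pair $(\chi,\chi')$ serves $P_0$ for an open set of $\mu$, and hence for all $\mu$ by Lemma 5a(i). Whenever $\partial\psi_0/\partial r$ is nonconstant in $r$, both $\chi(r)$ and $\chi'(t)$ are algebraic over it.

Next use five copies of $P_0$ and any other curved port. The uniqueness in Lemma 5b, together with Lemma 5a(i), shows that the same pair serves that port.

Finally, join a port that is not curved to $P_0$, by adding to their subspaces the equation that identifies their variables $r$. The result is a curved port with function $\psi(r,\mu)+\psi_0(r+c,\mu_0)$. The assertion for $\psi$ follows by subtraction or division. q.e.d.

**Proof of Theorem 5A.** Suppose that all blocks are of class $(\chi,\chi')$, and let $n=\dim\Gamma$. Take integer bases $(\alpha)$ of $Y$ and $(\beta)$ of $X$. The $n$ functions $\chi(\langle\alpha,x\rangle)$ and $\chi'(\langle\beta,y\rangle)$ are functionally independent at a transversal point. They lie in the field generated by all $\chi(x_i),\chi'(y_i)$, which has transcendence degree $n$. Hence all $\chi(x_i),\chi'(y_i)$ are algebraic functions of the $\chi(\langle\alpha,u\rangle)$ and $\chi'(\langle\beta,v\rangle)$. The stock is therefore solvable.

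Conversely, let the stock be solvable, and take the scales of Lemma 5c.

*Constraint blocks.* By positive curvature we can work near a point where no partial derivative $g_i$ vanishes. For $i\ne j$, take $Z$ spanned by the unit vectors $e_i,e_j$, and take $a=b=e_i$. Fixing $\mu$ fixes $y_j$ and a plane section of $\{g=0\}$. On this section

$$r=x_i,\qquad t=y_j\,g_i/g_j .$$

The derivative $dt/dr$ is $\lambda$ times the Hessian of $g$ on a nonzero tangent vector. It is positive, so this is a port, and $g_i/g_j$ is nonconstant on the section.

By Lemma 5c, $\chi'(y_jg_i/g_j)$ is algebraic over $\mathbb C(\chi(x_i))$ for a whole interval of values $y_j$. If $\chi'$ were an exponential, two values with irrational ratio would give algebraically independent functions. So $\chi'$ is the identity.

Thus $g_i/g_j$ is algebraic over $\mathbb C(\chi(x_i))$ on the section. Interchanging $i$ and $j$, it is algebraic over $\mathbb C(\chi(x_j))$ as well. Hence $\chi(x_j)$ is an algebraic function of $\chi(x_i)$ there. By Lemma 5a(ii), $\chi(x_n)$ is an algebraic function of $\chi(x_1),\dots,\chi(x_{n-1})$ on $\{g=0\}$. So are the ratios $y_i/y_n=-\partial x_n/\partial x_i$. The block is therefore of class $(\chi,\chi')$.

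*Perspective blocks.* The dual argument shows that $\chi$ is the identity and that the block is of class $(\chi,\chi')$.

*Objective blocks.* Restrictions of $g$ to lines with rational direction give ports. If no port is curved, $g$ is quadratic and there is nothing to prove. Otherwise fix $\mu$ and $r_0$ so that a primitive $\varphi$ of $\psi_0(\cdot,\mu)$ has $\varphi'''(r_0)\ne0$. Near a point $x^0$ put

$$f(x)=g(x)+\sum_{i=1}^n\varphi\bigl(r_0+\nu(x_i-x_i^0)\bigr),$$

where $\nu$ is a positive integer. At $x^0$, the Jacobian matrix of $(f_{11},\dots,f_{nn})$ is $(g_{iij})+\nu^3\varphi'''(r_0)I$. Choose $\nu$ so that it is nonsingular.

Join $g$ to $n$ copies of $P_0$ by the rational subspace

$$Z'=\{(x,x^1,\dots,x^n)\mid x^i\in Z_0,\ r_i=\nu x_i\}.$$

When the $\mu_i$ and $r_i-\nu x_i$ are suitably fixed, $(y_i+\nu t_i)_i=\nabla f(x)$. Cutting $Z'$ down by $x\in\mathbb Rb$ gives a port that describes the directional derivative $f_b$ along lines parallel to $b$. Keeping $Z'$ and taking $r=\langle a,x\rangle$ gives a port that describes $f^*_a$ along lines parallel to $a$, where $f^*$ is the conjugate transform.

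By Lemma 5c, $\chi'(f_b)$ is algebraic along $b$ for every rational $b\neq0$. By Lemma 5a(i), so is every $f_{bb'}$. Let $b,b'$ be independent and rational. Then $f_{bb'}$ is algebraic along $b$ and $b'$, while $f_{b,b+b'}$ is algebraic along $b$ and $b+b'$. Lemma 5a(ii) applies to both functions on each plane parallel to $b$ and $b'$. So their difference $f_{bb}$ is algebraic along $b'$.

Another use of Lemma 5a(ii), followed by polarization, shows that the Hessian of $f$ is algebraic over $\mathbb C(\chi(x_1),\dots,\chi(x_n))$. The same argument for $f^*$ shows that the inverse Hessian is algebraic over $\mathbb C(\chi'(f_1),\dots,\chi'(f_n))$.

Both fields have transcendence degree $n$, and the $n$ independent functions $f_{ii}$ are algebraic over each. The two fields therefore have the same algebraic closure. Removing the terms $\nu\varphi'$ by Lemma 5c, we find that each $\chi'(g_i)$ is algebraic over $\mathbb C(\chi(x_1),\dots,\chi(x_n))$. So the block is of class $(\chi,\chi')$.

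It remains to justify the last column of the table for any common class. A constraint characteristic is invariant under positive scaling of $y$. If it were of a class with exponential $\chi'$, then $\chi'(y_i)$ and $\chi'(y_j)$ would be algebraically dependent on a generic ray $x=\text{const}$. This is impossible when $g_i/g_j$ is irrational. Perspective blocks are dual. q.e.d.

**Corollary 5A1.** *A stock that contains both a constraint block and a perspective block is solvable if and only if all its members are of the algebraic class. This applies in particular to any stock that is closed under duality and contains an explicit constraint.*

Isolated problems, and families with a specially chosen $u$ or $v$, can have closed forms that these theorems do not describe. Nor do the theorems decide when the algebraic functions that occur can be expressed by radicals. A classification of single families with blocks in several variables, as sharp as Theorem 4A, remains open.
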